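# The Exact Worst-Case Convergence Exponent of the Distributed Extended Stochastic Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gan, Yan, Chen, and Liu proved almost sure convergence of a distributed extended stochastic gradient algorithm for regression models with colored noise, and left its rate open. We keep their connectivity, positive-real, and noise assumptions. When the regressor energies of the sensors diverge and are comparable, we show that the error is $O(\exp(-c\Lambda_k^0))$ almost surely, where $\Lambda_k^0$ is an explicit measure of accumulated excitation. We then find the best constant for scalar outputs, in the regime where the energies grow regularly and the normalized excitation tends to zero. It is given by
$$\frac1{c_*}=\frac{1}{\mu\min_{|z|=1}\operatorname{Re}C(z)^{-1}}+\frac1{\mu\nu\ell^2},$$
where $C$ is the noise polynomial, $\mu,\nu$ are the step sizes, and $\ell$ is the Laplacian spectral gap. In this regime the bound holds for every $c<c_*$. For every connected network of at least two sensors and every admissible $C$, each $c>c_*$ fails with positive probability in an example with bounded regressors and independent noise. For vector outputs in the same regime we obtain an explicit constant larger than $c_*/2$.

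**Key words.** distributed identification, convergence rate, stochastic gradient algorithm, colored noise, nonpersistent excitation

**MSC codes.** 93B30, 93E12, 68W15

## 1. Introduction

A sensor network can often identify a common parameter even though no single sensor is sufficiently excited. Stochastic gradient (SG) algorithms suit this task because each sensor stores and transmits little more than its current estimate. They converge slowly under weak excitation, so it matters how slow they can be, and how this depends on the noise and on the network.

For one sensor, let $r_k$ be the cumulative regressor energy, and suppose that the information matrix has condition number $O((\log r_k)^s)$. The work of Chen and Guo [1, 2, 6] gives strong consistency for $s\le1/3$, with a rate $O((\log r_k)^{-\delta})$ for white noise, and shows that consistency can fail for $s>1$. Yao and Zhang [12] recently extended consistency to all $s<1$. Chitour, Mason, and Prandi [3] studied the worst decay rate of deterministic gradient flows under persistent excitation.

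For networks, Xie, Zhang, and Guo [11] analyzed a distributed least squares algorithm, which needs much less excitation but exchanges covariance matrices. Gan and Liu [4] proposed a distributed SG algorithm and obtained consistency and a rate estimate for white noise with $s=1/3$. Gan, Yan, Chen, and Liu [5] extended it to moving average noise. Their main result [5, Theorem 4.10] gives almost sure convergence for $s=1/3$, without a rate. They name the rate and the tuning of the diffusion step as problems for further research. We know of no earlier rate for their algorithm, and of no sharp constant even for white noise.

In this paper we study the algorithm of [5] without modification.

1. We bound the error for any number of diffusion rounds, assuming that the sensor energies diverge and are comparable (Theorem 4.1). Under the hypotheses of [5, Theorem 4.10] the bound is $O(\exp(-c(\log r_k^0)^{2/3}))$, with $r_k^0$ the total energy. Rates also follow for all $s\le1$ (Corollary 4.2).
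2. For regularly growing energies and vanishing normalized excitation, we give explicit exponents (Theorem 4.3).
3. For scalar outputs we prove that the exponent $c_*$ cannot be increased, whatever the connected network and the admissible noise polynomial (Theorem 4.4).

The main difficulty is that the error in the estimated noise is not a faster perturbation of the parameter error. It changes the exponent. We handle it by adding the normalized information matrix to the Lyapunov function, and by an inequality (Lemma 5.4) that separates the network mean from the disagreement without loss.

Several ingredients are borrowed. Strengthening a weak Lyapunov function by an excitation-dependent term is a standard idea [8]. Our storage function is Willems's required supply [10]. The removal of the noise by a tail sum and the comparison of true and estimated regressors follow [2, 4, 5]. The role of $\operatorname{Re}C^{-1}$ in the averaged dynamics goes back to Ljung [7].

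Sections 2 and 3 give the preliminaries and the algorithm. Section 4 states the results, section 5 proves the upper bounds, section 6 constructs the worst-case example, and section 7 concludes.

## 2. Preliminaries

### 2.1. Matrix theory

We write $\langle A,B\rangle=\operatorname{Tr}(A^TB)$, $\|A\|^2=\langle A,A\rangle$, and $\|A\|_S^2=\langle A,SA\rangle$ for $S\ge0$. For a complex square matrix, $\operatorname{Re}A=(A+A^*)/2$. The average over the sensors is $\operatorname{av}A^i=n^{-1}\sum_{i=1}^nA^i$. For $Z=\operatorname{col}\{Z^1,\dots,Z^n\}$ we put $\bar Z=\operatorname{av}Z^i$.

### 2.2. Graph theory

The weight matrix $\mathcal A=[a_{il}]$ of the network is symmetric and stochastic, and $\mathcal A^Q=[a^{(Q)}_{il}]$. The Laplacian $\mathcal L=I-\mathcal A$ satisfies $0\le\mathcal L\le2I$. For a connected graph with $n\ge2$, let $\ell$ be its smallest positive eigenvalue. Then
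$$\|(\mathcal L\otimes I)Z\|^2\ge\ell^2\sum_i\|Z^i-\bar Z\|^2.\tag{2.1}$$

### 2.3. Stochastic processes

**Lemma 2.1** ([9]). *Let $V_k,a_k,b_k\ge0$ be adapted, with $\mathbb E(V_{k+1}|\mathscr F_k)\le V_k-a_k+b_k$ and $\sum b_k<\infty$ almost surely (a.s.). Then $\sum a_k<\infty$ a.s.*

**Lemma 2.2** ([2]). *A martingale difference series converges a.s. on the event where the sum of its conditional second moments is finite.*

We also use Kronecker's lemma, and the fact that $\sum(r_k-r_{k-1})r_k^{-1-\delta}<\infty$ for $\delta>0$ and any positive nondecreasing sequence $r_k$.

## 3. Problem formulation

### 3.1. System description

Sensor $i$ observes
$$y^i_{k+1}=\theta_0^T\phi^i_k+C(z)\omega^i_{k+1},\qquad C(z)=I+C_1z+\dots+C_pz^p.$$
Here $y_k^i\in\mathbb R^{m_1}$, $\phi^i_k\in\mathbb R^{m_2}$, $z$ is the backward shift, and $\omega^i_k=0$ for $k\le0$. The case $p=0$ is white noise. Put $m=m_2+pm_1$ and
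$$\theta^T=[\theta_0^T,C_1,\dots,C_p],\qquad\varphi^{0,i}_k=\operatorname{col}\{\phi^i_k,\omega^i_k,\dots,\omega^i_{k-p+1}\}.$$
Then $y^i_{k+1}=\theta^T\varphi_k^{0,i}+\omega^i_{k+1}$.

### 3.2. Distributed extended SG algorithm

Fix $\mu,\nu>0$, a number $Q\ge1$ of diffusion rounds, and initial estimates $\hat\theta^i_0$. With $\hat\omega^i_k=0$ for $k\le0$, Algorithm 3.1 of [5] reads
$$\begin{aligned}
\varphi^i_k&=\operatorname{col}\{\phi^i_k,\hat\omega^i_k,\dots,\hat\omega^i_{k-p+1}\},& r^i_k&=1+\textstyle\sum_{j=1}^k\|\varphi^i_j\|^2,\\
x^i_k&=\textstyle\sum_la^{(Q)}_{il}\|\varphi^l_k\|^2/r^l_k,& z^i_k&=x^i_k\textstyle\sum_la_{il}(\hat\theta^i_k-\hat\theta^l_k),\\
\hat\omega^i_{k+1}&=y^i_{k+1}-(\hat\theta^i_k)^T\varphi^i_k,& \hat\theta^i_{k+1}&=\hat\theta^i_k+\mu\frac{\varphi^i_k(\hat\omega^i_{k+1})^T}{r^i_k}-\mu\nu\textstyle\sum_la_{il}(z^i_k-z^l_k).
\end{aligned}$$

Let $\tilde\theta^i_k=\theta-\hat\theta^i_k$, $\tilde\Theta_k=\operatorname{col}\{\tilde\theta^i_k\}$, and $\zeta^i_k=\hat\omega^i_k-\omega^i_k$. Put
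$$\psi^i_k=\varphi^i_k-\varphi^{0,i}_k=\operatorname{col}\{0,\zeta^i_k,\dots,\zeta^i_{k-p+1}\},\qquad B_k=(\mathcal L\operatorname{diag}\{x^i_k\}\mathcal L)\otimes I_m.$$
Since $\zeta^i_{k+1}=(\tilde\theta^i_k)^T\varphi^i_k-\theta^T\psi^i_k$, the error equations are
$$C(z)\zeta^i_{k+1}=(\tilde\theta^i_k)^T\varphi^i_k,\qquad\tilde\Theta_{k+1}=\tilde\Theta_k-\Delta_k-\Xi_k,\tag{3.1}$$
where
$$\Delta_k=\mu\operatorname{col}\{\varphi^i_k(\zeta^i_{k+1})^T/r^i_k\}+\mu\nu B_k\tilde\Theta_k,\qquad\Xi_k=\mu\operatorname{col}\{\varphi^i_k(\omega^i_{k+1})^T/r^i_k\}.$$

We measure excitation by
$$J^i_k=\frac1mI+\sum_{j=1}^k\varphi^i_j(\varphi^i_j)^T,\qquad\Sigma_k=\operatorname{av}\frac{J^i_k}{r^i_k},\qquad\lambda_k=\lambda_{\min}(\Sigma_k),$$
$$r_k=\sum_ir^i_k,\qquad h_k=1-\frac{r_{k-1}}{r_k},\qquad\Lambda_k=\sum_{j=1}^kh_j\lambda_{j-1}.$$
Note that $\operatorname{Tr}J^i_k=r^i_k$, $\lambda_k\le1$, and $\Lambda_k\le\log r_k$. A superscript $0$ denotes the same quantities formed from the true regressors $\varphi^{0,i}_k$.

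## 4. The main results

### 4.1. Assumptions

**Assumption 4.1.** The graph is connected and $n\ge2$.

**Assumption 4.2.** $\operatorname{Re}C(z)>\frac12\mu(1+4\nu)I$ for $|z|=1$.

**Assumption 4.3.** The sequences $\phi^i_k$ and $\omega^i_k$ are adapted to a filtration $\{\mathscr F_k\}$, $\mathbb E(\omega^i_{k+1}|\mathscr F_k)=0$, and $\sup_k\mathbb E(\|\omega^i_{k+1}\|^2|\mathscr F_k)<\infty$ a.s.

**Assumption 4.4.** Almost surely, $r^0_k\to\infty$ and $\gamma:=\limsup_k\max_ir^{0,i}_k/\min_ir^{0,i}_k<\infty$.

All four follow from the hypotheses of [5, Theorem 4.10] for a network of at least two sensors. For the explicit exponents we strengthen Assumption 4.4.

**Assumption 4.5** (regular growth, vanishing excitation). Almost surely, $r^0_k\to\infty$, $r^0_k/r^0_{k-1}\to1$, $r^{0,i}_k/r^0_k\to\pi_i>0$ for each $i$, and $\lambda^0_k\to0$.

The limits $\pi_i$ may be random and unequal. The conditions on the energies hold, for example, if each $\|\varphi^{0,i}_k\|^2$ has a finite positive time average. No independence or stationarity is assumed.

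Define
$$\rho=\min_{|z|=1}\lambda_{\min}\big(\operatorname{Re}C(z)^{-1}\big),\quad\alpha=\mu\rho,\quad\beta=\mu\nu\ell^2,\quad\sigma=\frac1\mu\min_{|z|=1}\lambda_{\min}(\operatorname{Re}C(z)),$$
$$c_*=\Big(\frac1\alpha+\frac1\beta\Big)^{-1},\qquad c_\flat=\Big(\frac1\alpha+\frac1\beta+\frac1\sigma\Big)^{-1}.$$

By Assumption 4.2 and the minimum principle, $\operatorname{Re}C(z)>0$ on the closed unit disc. Hence $C^{-1}$ is a stable filter and $\rho>0$. The mean of $\operatorname{Re}C$ over the circle is $I$, so $\mu(1+4\nu)<2$. Therefore
$$\beta\le4\mu\nu<\frac{8\nu}{1+4\nu}\le\frac{1+4\nu}2<\sigma,\tag{4.1}$$
and in particular $c_\flat>c_*/2$.

### 4.2. Convergence results

The first three results hold for all initial estimates and all $Q\ge1$.

**Theorem 4.1.** *Under Assumptions 4.1–4.4 there is $c>0$, depending only on $C,\mu,\nu,\mathcal A,\gamma$ and the dimensions, such that*
$$\|\tilde\Theta_k\|=O\big(\exp(-c\Lambda^0_k)\big)\quad\text{a.s.}\tag{4.2}$$

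**Corollary 4.2.** *Suppose in addition that, a.s., $r^0_k=O(r^0_{k-1})$ and the condition number of $\sum_iJ^{0,i}_k$ is $O((\log r^0_k)^s)$, where $0\le s\le1$. Then a.s., for some $c'>0$ that may depend on the sample,*
$$\|\tilde\Theta_k\|=\begin{cases}O\big(\exp(-c'(\log r^0_k)^{1-s})\big),&s<1,\\O\big((\log r^0_k)^{-c'}\big),&s=1.\end{cases}$$

*Proof.* For some $\varepsilon>0$ and all large $k$,
$$\lambda^0_k\ge\frac{\lambda_{\min}(\sum_iJ^{0,i}_k)}{nr^0_k}\ge\varepsilon(\log r^0_k)^{-s},\qquad h^0_k\ge\varepsilon\log\frac{r^0_k}{r^0_{k-1}}.$$
Hence $\Lambda^0_k\ge\varepsilon^2\int_1^{\log r^0_k}u^{-s}du-O(1)$, and (4.2) applies. ∎

The case $s=1/3$ contains [5, Theorem 4.10] and adds a rate. It does not need the conditions $Q\ge D(\mathcal G)$ (the graph diameter) and $\mu(1+4\nu)\le1$ imposed there.

**Theorem 4.3.** *Under Assumptions 4.1–4.3 and 4.5, the bound (4.2) holds for every $c<c_\flat$. If $C(z)$ is diagonal, in particular if $m_1=1$, it holds for every $c<c_*$.*

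**Theorem 4.4.** *Let $m_1=1$ and $m_2=2$. Take any network, $C$, $\mu$, and $\nu$ satisfying Assumptions 4.1 and 4.2, and any $\theta_0$ and $Q\ge1$. For each $s\in(0,1]$ and $c>c_*$ there are bounded deterministic regressors $\phi^i_k$, bounded independent and identically distributed (i.i.d.) noises, and initial estimates such that:*

1. *Assumptions 4.3 and 4.5 hold;*
2. *a.s., $r_k^0\asymp k$, the condition number of $\sum_iJ^{0,i}_k$ is of exact order $(\log k)^s$, and $\Lambda^0_k\asymp\int_1^{\log k}u^{-s}du$;*
3. *with positive probability, $\exp(c\Lambda^0_k)\|\tilde\Theta_k\|\to\infty$.*

Thus, for scalar outputs, $c_*$ is exactly the supremum of the constants for which (4.2) is guaranteed under Assumption 4.5. For $0<s\le1$, the form of the rates in Corollary 4.2 cannot be improved either.

*Remark 4.1.* In the scalar regime of Theorems 4.3 and 4.4, the formula for $c_*$ answers the tuning question of [5]. Extra diffusion rounds do not change the worst-case exponent, and the weights matter only through $\ell$. Let $b<2\min_{|z|=1}\operatorname{Re}C(z)$, and restrict the step sizes to $\mu(1+4\nu)\le b$. Minimizing $(1+4\nu)(\rho^{-1}+\nu^{-1}\ell^{-2})$ shows that the largest value of $c_*$ is $b\,(\rho^{-1/2}+2/\ell)^{-2}$. It is attained at $\nu=\sqrt\rho/(2\ell)$ and $\mu=b/(1+4\nu)$.

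## 5. Proofs of Theorems 4.1 and 4.3

Below, $K$ and $\varepsilon$ denote positive constants that may change from line to line. They depend only on $C,\mu,\nu,\mathcal A,\gamma$ and the dimensions.

### 5.1. Basic estimates

For $k\ge1$ put
$$d_k=\sum_i\frac{\|\zeta^i_{k+1}\|^2+\|\psi^i_k\|^2}{r^i_k}+\|\tilde\Theta_k\|^2_{B_k},\qquad\bar h_k=\max_i\frac{\|\varphi^i_k\|^2}{r^i_k}\le1.$$

**Lemma 5.1.** *Under Assumption 4.2 there is an adapted sequence $P_k$ with $0\le P_k\le K\sum_i\|\psi^i_k\|^2/r^i_k$ such that*
$$\|\Delta_k\|^2\le K\bar h_kd_k,\qquad-2\langle\tilde\Theta_k,\Delta_k\rangle+\|\Delta_k\|^2+P_{k+1}-P_k\le-\varepsilon d_k.\tag{5.1}$$

*Proof.* For a sequence $\zeta$, with $\psi_k$ formed from it as in section 3, let
$$q_k=2\zeta_{k+1}^TC(z)\zeta_{k+1}-\mu(1+4\nu)\|\zeta_{k+1}\|^2-\varepsilon(\|\zeta_{k+1}\|^2+\|\psi_k\|^2).$$
For small $\varepsilon$, Parseval's identity gives $\sum_{k\in\mathbb Z}q_k\ge0$ for every finitely supported $\zeta$. Let $P(\psi)$ be the infimum of $\sum_{k<0}q_k$ over such sequences with $\psi_0=\psi$.

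Setting $\zeta_j=0$ for $j\ge1$ makes $q_k\le0$ for $k\ge0$, so $P\ge0$. Setting $\zeta_j=0$ for $j\le-p$ gives $P(\psi)\le K\|\psi\|^2$. Appending one term to a sequence gives $P(\psi_{k+1})\le P(\psi_k)+q_k$.

Put $P_k=\mu\sum_iP(\psi^i_k)/r^i_k$. By (3.1),
$$\langle\tilde\Theta_k,\Delta_k\rangle=\mu\sum_i(\zeta^i_{k+1})^TC(z)\zeta^i_{k+1}/r^i_k+\mu\nu\|\tilde\Theta_k\|^2_{B_k}.$$
Since $B_k\le4\bar h_kI$ and $\|a+b\|^2\le(1+4\nu)\|a\|^2+(1+\frac1{4\nu})\|b\|^2$,
$$\|\Delta_k\|^2\le\mu^2(1+4\nu)\bar h_k\Big(\sum_i\|\zeta^i_{k+1}\|^2/r^i_k+\nu\|\tilde\Theta_k\|^2_{B_k}\Big).$$
Now (5.1) follows from $r^i_{k+1}\ge r^i_k$ and $\mu(1+4\nu)<2$. ∎

The matrix $\Delta_k$ is $\mathscr F_k$-measurable. Under Assumption 4.3, the sequence $V_k=\|\tilde\Theta_k\|^2+P_k$ therefore satisfies
$$\mathbb E(V_{k+1}|\mathscr F_k)\le V_k-\varepsilon d_k+\mu^2\sum_i\Big(\frac1{r^i_{k-1}}-\frac1{r^i_k}\Big)\mathbb E(\|\omega^i_{k+1}\|^2|\mathscr F_k).\tag{5.2}$$

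**Lemma 5.2.** *Under Assumptions 4.1–4.4, the following hold a.s.*

(i) *$r^i_k/r^{0,i}_k\to1$ for each $i$.*

(ii) *$\Lambda_k\ge(1-\delta)\Lambda^0_k-O(1)$ for every $\delta>0$. Also, $\lambda^0_k\to0$ implies $\lambda_k\to0$.*

(iii) *The series $M_k=\sum_{j\ge k}\Xi_j$ converges, and $\|M_k\|=O(r_k^{-1/3})$.*

*Proof.* By (5.2) and Lemma 2.1, $\sum_k\|\psi^i_k\|^2/r^i_k<\infty$. The triangle inequality gives
$$\Big|\sqrt{r^i_k}-\sqrt{r^{0,i}_k}\Big|^2\le\sum_{j=1}^k\|\psi^i_j\|^2.$$
If $r^i_k$ were bounded, the right side and hence $r^{0,i}_k$ would be bounded, contrary to Assumption 4.4. So $r_k^i\to\infty$, and Kronecker's lemma gives (i).

Let $\Psi_k=\sum_i\sum_{j=1}^k\|\psi^i_j\|^2$. Then $\Psi_k=o(r_k)$ and $\sum(\Psi_k-\Psi_{k-1})/r_k<\infty$. Use $(a+b)^2\ge(1-\delta)a^2-b^2/\delta$ and (i). For $\delta<1/2$ and large $k$,
$$\lambda_k\ge(1-2\delta)\lambda^0_k-\frac{K\Psi_k}{\delta r_k},\qquad h_k\ge(1-2\delta)h^0_k-\frac{\Psi_k-\Psi_{k-1}}{\delta r_k}.$$
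Therefore
$$h_k\lambda_{k-1}\ge(1-2\delta)^2h^0_k\lambda^0_{k-1}-\frac{\Psi_k-\Psi_{k-1}}{\delta r_k}-\frac K\delta\Psi_{k-1}\Big(\frac1{r_{k-1}}-\frac1{r_k}\Big).$$
The last two terms are summable, the last one by summation by parts. This proves the first part of (ii). The inequality for $\lambda_k$ also holds with $\lambda_k$ and $\lambda^0_k$ interchanged, which proves the second part.

Finally, $\sum_j\varphi^i_j(\omega^i_{j+1})^T(r^i_j)^{-2/3}$ converges by Lemma 2.2. Summation by parts against the nonincreasing factor $(r^i_j)^{-1/3}$ gives (iii). ∎

From now on we fix a sample path on which Lemma 5.2 holds. We take $k$ large enough that $r^i_k\ge r_k/(2n\gamma)$ for all $i$. Then $\bar h_k\le Kh_k$. The sequence $Z_k=\tilde\Theta_k-M_k$ satisfies $Z_{k+1}=Z_k-\Delta_k$.

Define
$$G_k=\frac1{r_k}\Big[\operatorname{diag}\{J^i_k\}+\Big(\mathcal L\operatorname{diag}\Big\{\sum_la^{(Q)}_{il}r^l_k\Big\}\mathcal L\Big)\otimes I_m\Big],\qquad W_k=\|Z_k\|^2_{G_{k-1}}.$$
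Then $0\le G_k\le5I$. Since $J^i_k/r^i_k\le I$,
$$\|\bar Z\|^2_{J^i_k/r^i_k}\le2\|Z^i\|^2_{J^i_k/r^i_k}+2\|Z^i-\bar Z\|^2.$$
Together with (2.1), this gives, for every $Z$,
$$K\|Z\|^2_{G_k}\ge\|\bar Z\|^2_{\Sigma_k}+\operatorname{av}\|Z^i-\bar Z\|^2\ge\lambda_k\|Z\|^2/n.\tag{5.3}$$

**Lemma 5.3.** *For a sufficiently small constant $\varepsilon_0>0$, the sequence $U_k=\|Z_k\|^2+P_k+\varepsilon_0W_k$ satisfies, for large $k$,*
$$U_{k+1}\le U_k-\varepsilon(d_k+h_kW_k)+Kh_k\|M_k\|^2.\tag{5.4}$$

*Proof.* By (5.1) and Young's inequality applied to $2\langle M_k,\Delta_k\rangle$,
$$\|Z_{k+1}\|^2+P_{k+1}\le\|Z_k\|^2+P_k-\varepsilon d_k+Kh_k\|M_k\|^2.\tag{5.5}$$
Next, $G_k=(1-h_k)G_{k-1}+\Gamma_k$, where
$$0\le\Gamma_k\le5h_kI,\qquad\Gamma_k\le\operatorname{diag}\{\varphi^i_k(\varphi^i_k)^T/r^i_k\}+B_k.$$
By (3.1), $\|\tilde\Theta_k\|^2_{\Gamma_k}\le Kd_k$. Since $Z_{k+1}=\tilde\Theta_k-M_k-\Delta_k$, we get
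$$\|Z_{k+1}\|^2_{\Gamma_k}\le Kd_k+Kh_k\|M_k\|^2.$$
If $h_k>0$, then
$$\|Z_{k+1}\|^2_{G_{k-1}}\le(1+h_k/2)W_k+5(1+2/h_k)\|\Delta_k\|^2\le(1+h_k/2)W_k+Kd_k.$$
If $h_k=0$, then $\Delta_k=0$ and the final bound is trivial. Hence
$$W_{k+1}\le(1-h_k/2)W_k+Kd_k+Kh_k\|M_k\|^2.$$
Adding a small multiple of this inequality to (5.5) gives (5.4). ∎

### 5.2. Proof of Theorem 4.1

By (5.3) and $P_k\le Kd_k$, we have $h_k\lambda_{k-1}U_k\le K(d_k+h_kW_k)$. So (5.4) gives, for some constant $c\in(0,1/4]$,
$$U_{k+1}\le(1-2ch_k\lambda_{k-1})U_k+Kh_k\|M_k\|^2.$$
Multiply by $\exp(2c\Lambda_k)$, which is at most $r_k^{1/2}$. Lemma 5.2(iii) yields
$$\exp(2c\Lambda_k)U_{k+1}\le\exp(2c\Lambda_{k-1})U_k+O(h_kr_k^{-1/6}).$$
The last term is summable. Since $\Lambda_k-\Lambda_{k-1}\le1$, it follows that
$$\|\tilde\Theta_k\|\le U_k^{1/2}+\|M_k\|=O(\exp(-c\Lambda_k)).$$
Lemma 5.2(ii) now gives (4.2) with $c/2$ in place of $c$. ∎

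### 5.3. Proof of Theorem 4.3

For finite vector sequences write $(w,v)=\sum_kw_k^Tv_k$ and $|w|^2=(w,w)$. The constants in the theorem come from the next lemma.

**Lemma 5.4.** *Let $u_k\in\mathbb R^m$, $w_k,v_k\in\mathbb R^{m_1}$, and $g,\eta\in\mathbb R^{m\times m_1}$. Suppose that*
$$(w,v)\ge\alpha|w|^2,\qquad(w,v)\ge\sigma|v|^2.\tag{5.6}$$
*Put*
$$\mathcal Q=-(w,v)+c|w|^2-2\sum_ku_k^T(gv_k+c\eta w_k).$$

(a) *If $c=c_\flat$, then $\mathcal Q\le|u|^2\big(\|g\|^2/c+(\beta-c)\|\eta\|^2\big)$.*

(b) *If $c=c_*$ and $m_1=1$, then $\mathcal Q\le|u|^2\big(\|g\|^2/c+(\beta-c)\|\eta\|^2+2\beta\langle g,\eta\rangle\big)$.*

*Proof.* Let $H=(w,v)$. If $q\ge0$ and $|gv+c\eta w|^2\le Hq$, then
$$\mathcal Q\le-(1-c/\alpha)H+2|u|\sqrt{Hq}\le\frac{|u|^2q}{1-c/\alpha}.$$

In case (a), take $q=(\|g\|/\sqrt\sigma+c\|\eta\|/\sqrt\alpha)^2$. By the Cauchy–Schwarz inequality,
$$q\le\Big(\frac c\sigma+\frac{c^2}{\alpha(\beta-c)}\Big)\Big(\frac{\|g\|^2}c+(\beta-c)\|\eta\|^2\Big).$$
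The first factor is at most $1-c/\alpha$ exactly when $(1-c/\sigma)(1-c/\beta)\ge c/\alpha$. This holds because $1-c/\sigma-c/\beta=c/\alpha$.

In case (b) the cross term can be computed exactly:
$$|gv+c\eta w|^2=\|g\|^2|v|^2+2c\langle g,\eta\rangle H+c^2\|\eta\|^2|w|^2.$$
So we may take $q=\|g\|^2/\sigma+2c\langle g,\eta\rangle+c^2\|\eta\|^2/\alpha$. This is nonnegative because $\alpha\sigma\le\operatorname{Re}C(1)^{-1}\cdot\operatorname{Re}C(1)=1$. The claim follows from $1-c/\alpha=c/\beta$, $\beta c/\alpha=\beta-c$, and $\beta<\sigma$ in (4.1). ∎

We now prove the theorem. Let $c=c_*$ if $C$ is diagonal, and $c=c_\flat$ otherwise. By Lemma 5.2, $r^i_k/r_k\to\pi_i$, $h_k\to0$, and $\lambda_k\to0$. Fix a small $\tau>0$. In Steps 1–4, the index $j$ is large depending on $\tau$, and the constants in $O(\cdot)$ are independent of $\tau$ and $j$.

*Step 1: blocks.* Let $k_j$ minimize $d_k$ over the window
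$$\{k:\ j\tau\le\log r_{k-1}<j\tau+\tau^2\}.$$
Put $I_j=\{k_j,\dots,k_{j+1}-1\}$ and $D_j=\sum_{k\in I_j}d_k$. The window lies in $I_{j-1}\cup I_j$, and its size tends to infinity because $h_k\to0$. Hence
$$d_{k_j}\le\tau^2(D_{j-1}+D_j).\tag{5.7}$$

Define
$$\hat r_j=\operatorname{av}\frac{r^i_{k_j-1}}{\pi_i},\qquad S_j=\frac1{\hat r_j}\operatorname{av}\frac{J^i_{k_j-1}}{\pi_i},\qquad\kappa_j=\lambda_{\min}(S_j).$$
Then $\operatorname{Tr}S_j=1$, and $S_j$ lies between $(1\pm o(1))\Sigma_{k_j-1}$. In particular $\kappa_j\to0$.

For $k\in I_j$ put
$$u^i_k=\frac{\varphi^i_k}{\sqrt{\pi_i\hat r_{j+1}}},\qquad w^i_k=(\tilde\theta^i_k)^Tu^i_k,\qquad v^i_k=\frac{\mu\zeta^i_{k+1}}{\sqrt{\pi_i\hat r_{j+1}}}.$$
With $t_j=1-\hat r_j/\hat r_{j+1}$,
$$S_{j+1}=(1-t_j)S_j+\operatorname{av}\sum_{k\in I_j}u^i_k(u^i_k)^T.\tag{5.8}$$
On $I_j$ we have $r^i_k=(1+O(\tau))\pi_i\hat r_{j+1}$. Each of $t_j$, $|u^i|^2$, $\sum_{I_j}h_k$, and $\sum_{I_j}x^i_k$ equals $\tau+O(\tau^2)$.

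Write $Y=\bar Z_{k_j}$, $\eta^i=Z^i_{k_j}-Y$, $F_j=\|Y\|^2_{S_j}$, $g=cS_jY$, and $N_j=\max_{I_j}\|M_k\|^2$. We measure all errors by
$$E_j=D_{j-1}+D_j+\tau\big(F_j+\operatorname{av}\|\eta^i\|^2\big)+N_j/\tau.$$
By (3.1), (5.1), and the Cauchy–Schwarz inequality,
$$\begin{gathered}
\sum_{I_j}\|\Delta_k\|=O\big(\sqrt{\tau D_j}\big),\qquad\max_{I_j}\|\tilde\Theta_k-Z_{k_j}\|=O\big(\sqrt{\tau E_j}\big),\\
|w^i|+|v^i|=O\big(\sqrt{E_j}\big),\qquad\|g\|+\|\eta^i\|=O\big(\sqrt{E_j/\tau}\big).
\end{gathered}\tag{5.9}$$

*Step 2: increments over a block.* By (5.9),
$$\|Z_{k_{j+1}}\|^2-\|Z_{k_j}\|^2=-2\sum_{I_j}\langle\tilde\Theta_k,\Delta_k\rangle+O(\tau E_j).$$
The innovation part of the sum is $\sum_i(w^i,v^i)+O(\tau E_j)$. The consensus part is $\mu\nu\tau\|(\mathcal L\otimes I)Z_{k_j}\|^2+O(\tau E_j)$. By (2.1),
$$\frac{\|Z_{k_{j+1}}\|^2-\|Z_{k_j}\|^2}{2n}\le-\operatorname{av}\big[(w^i,v^i)+\beta\tau\|\eta^i\|^2\big]+O(\tau E_j).\tag{5.10}$$

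The consensus term has mean zero over the sensors, so
$$\bar Z_{k_{j+1}}=Y-\operatorname{av}\sum_{I_j}u^i_k(v^i_k)^T+O\big(\tau\sqrt{\tau E_j}\big).$$
Moreover,
$$Y^Tu^i_k=w^i_k-(\eta^i)^Tu^i_k+O\big(\|u^i_k\|\sqrt{\tau E_j}\big).$$
It follows that
$$\sum_{I_j}\|Y^Tu^i_k\|^2=|w^i-(\eta^i)^Tu^i|^2+O(\tau E_j)=O(E_j).$$
By (5.8), this gives $\|(S_{j+1}-S_j)Y\|=O(\sqrt{\tau E_j})$. Expanding $F_{j+1}$ now yields
$$\begin{aligned}
c(F_{j+1}-F_j)\le{}&\operatorname{av}\Big[c|w^i|^2+c\tau\|\eta^i\|^2-2\sum_{I_j}(u^i_k)^T(gv^i_k+c\eta^iw^i_k)\Big]\\
&-c\tau F_j+O(\tau E_j).
\end{aligned}\tag{5.11}$$

*Step 3: the noise filter.* On $I_j$ we have $C(z)v^i_k=\mu w^i_k$. By (5.7), the initial state of this recursion has norm $O(\tau\sqrt{E_j})$. Since $C^{-1}$ is stable, replacing $v^i$ by the response from zero initial state changes the right sides of (5.10) and (5.11) by $O(\tau E_j)$.

For that response, extend $w^i$ by zero outside $I_j$. Parseval's identity then gives (5.6). If $C$ is diagonal, (5.6) holds for each output component separately.

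Let $\mathcal V_j=\|Z_{k_j}\|^2/(2n)+cF_j$, and add (5.10) and (5.11). Apply Lemma 5.4(a) to each sensor. In the diagonal case apply instead the computation in (b) to each output component and the corresponding columns of $g$ and $\eta^i$; the inequality $\alpha\sigma\le1$ still holds.

The terms in $\|\eta^i\|^2$ cancel up to $O(\tau E_j)$. The cross terms in (b) average to $O(\tau E_j)$, because $\operatorname{av}\eta^i=0$ and $|u^i|^2=\tau+O(\tau^2)$. Hence
$$\mathcal V_{j+1}-\mathcal V_j\le-c\tau\langle Y,(S_j-S_j^2)Y\rangle+O(\tau E_j).$$

Since $\operatorname{Tr}S_j=1$ and $\kappa_j\to0$, we have $m\ge2$, and the spectrum of $S_j$ lies in $[\kappa_j,1-\kappa_j]$. Thus $S_j-S_j^2\ge\kappa_j(1-\kappa_j)I$. Also $\|Y\|^2=2\mathcal V_j-O(E_j/\tau)$, and $\kappa_j\le\tau$ for large $j$. So, for a constant $K_1>0$,
$$\mathcal V_{j+1}\le\big(1-2c\tau(1-\tau)\kappa_j\big)\mathcal V_j+K_1\tau E_j.\tag{5.12}$$

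*Step 4: absorbing the errors.* The matrix $r_kG_k$ is nondecreasing, so $G_{k-1}\ge\frac12G_{k_j-1}$ on $I_j$. By (5.9), $W_{k_j}\le4W_k+K\tau D_j$ there. Multiply by $h_k$, sum over $I_j$, and use (5.3):
$$3D_j+\tau\big(F_j+\operatorname{av}\|\eta^i\|^2\big)\le K\sum_{I_j}(d_k+h_kW_k).$$
By (5.4), for a sufficiently large constant $K_2$, the sequence $\mathcal U_j=K_2U_{k_j}+2D_{j-1}$ satisfies
$$\mathcal U_{j+1}\le\mathcal U_j-E_j+KN_j/\tau,\qquad\mathcal U_j\le K(\mathcal V_j+E_j).$$

Put $\mathcal Y_j=\mathcal V_j+2K_1\tau\,\mathcal U_j$. Then $\mathcal Y_j\le(1+K\tau)\mathcal V_j+K\tau E_j$, and (5.12) gives
$$\mathcal Y_{j+1}\le\mathcal Y_j-2c\tau(1-\tau)\kappa_j\mathcal V_j-K_1\tau E_j+KN_j.$$
Since $\kappa_j\to0$, for large $j$ we obtain
$$\mathcal Y_{j+1}\le\big(1-2c\tau(1-K\tau)\kappa_j\big)\mathcal Y_j+KN_j.\tag{5.13}$$

*Step 5: conclusion.* By Lemma 5.2(iii), $N_j$ decays geometrically, whereas $\kappa_j\to0$. So (5.13) gives
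$$\mathcal Y_j=O\Big(\exp\Big(-2c(1-K\tau)\,\tau\sum_{l<j}\kappa_l\Big)\Big).$$
The matrices $J^i_k$ are nondecreasing, so $\lambda_{k-1}\le(1+K\tau)\kappa_{l+1}$ for $k\in I_l$ and large $l$. For $k\in I_j$ it follows that
$$\Lambda_k\le(1+K\tau)\,\tau\sum_{l<j}\kappa_l+O(1).$$
For the same $k$,
$$\|\tilde\Theta_k\|^2\le K(\mathcal V_j+\tau D_j+N_j)\le K(\mathcal Y_j+\mathcal Y_{j+1}+N_j).$$
Therefore $\|\tilde\Theta_k\|=O(\exp(-c(1-K\tau)\Lambda_k))$. As $\tau$ is arbitrary, Lemma 5.2(ii) completes the proof. ∎

## 6. A worst-case example

This section proves Theorem 4.4. The example puts the regressors at the least favorable frequency of $C^{-1}$, and distributes the weak excitation along the slowest disagreement mode of the graph.

Let $\vartheta\in[0,\pi]$ minimize $\operatorname{Re}C(\mathrm e^{\mathrm i\vartheta})^{-1}$. Put $\chi_k=\cos k\vartheta$ if $\vartheta\in\{0,\pi\}$, and $\chi_k=\sqrt2\cos k\vartheta$ otherwise. Uniformly over intervals $I$ and lags $l$,
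$$\sum_{k\in I}(\chi_k\chi_{k-l}-\cos l\vartheta)=O(1).\tag{6.1}$$
Choose $f\in\mathbb R^n$ with $\mathcal Lf=\ell f$ and $\operatorname{av}f_i^2=1$. Then $\operatorname{av}f_i=0$.

We take $\delta>0$ small, and then $k_0$ large depending on $\delta$. Let $\epsilon_k=0$ for $k<k_0$ and $\epsilon_k=(\log k)^{-s/2}$ for $k\ge k_0$. In particular we require $\epsilon_{k_0}\le\delta$. Set
$$\phi^i_k=\chi_k\,(1,\ \epsilon_kf_i)^T,\qquad\tilde\theta^i_0=(0,\delta,0,\dots,0)^T.$$
Let the noises $\omega^i_k$, $k\ge1$, be i.i.d. uniform on $\{-\delta,0,\delta\}$, with their natural filtration.

*Step 1: the excitation.* Put $\varsigma=2\delta^2/3$, $\varpi=1+p\varsigma$, and $T_k=\operatorname{diag}\{1,\epsilon_k^{-1},I_p\}$ for $k\ge k_0$. The sequence $\epsilon_k$ is slowly varying. The off-diagonal entries of $J^{0,i}_k$ that involve noise are $O(k^{2/3})$ a.s., by Lemma 2.2 and Kronecker's lemma. With (6.1) and the law of large numbers, a.s.,
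$$\frac{r^{0,i}_k}k\to\varpi,\qquad\frac{T_kJ^{0,i}_kT_k}k\to\operatorname{diag}\left\{\begin{pmatrix}1&f_i\\f_i&f_i^2\end{pmatrix},\ \varsigma I_p\right\}.$$
The average of these limit matrices is $\operatorname{diag}\{1,1,\varsigma I_p\}$, so $\lambda^0_k\sim\epsilon_k^2/\varpi$. The partial sums of $h^0_k-1/k$ are bounded, so summation by parts gives
$$\Lambda^0_k\sim L_k/\varpi,\qquad L_k=\int_1^{\log k}u^{-s}du\to\infty.\tag{6.2}$$
This proves assertions 1 and 2.

In Steps 2–4, $K$ and the constants in $O(\cdot)$ are independent of $\delta$ and $k_0$.

*Step 2: an event of positive probability.* Condition on the event that all noises vanish up to time $k_0$. Then no estimate moves before $k_0$. Thus $\tilde\Theta_{k_0}=\tilde\Theta_0$, $\psi^i_{k_0}=0$, and $r^i_{k_0-1}=k_0+O(1)$.

By (5.2), $V_k+\mu^2\delta^2\sum_i1/r^i_{k-1}$ is a nonnegative supermartingale for $k\ge k_0$. Its initial value is at most $2n\delta^2$. By the maximal inequality, with conditional probability at least $3/4$,
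$$\|\tilde\Theta_k\|^2\le8n\delta^2\quad\text{for all }k.\tag{6.3}$$

Define new blocks by $k_{j+1}=k_j+\lceil k_j^{2/3}\rceil$ and $I_j=\{k_j,\dots,k_{j+1}-1\}$, and put $t_j=|I_j|/k_j$. By Hoeffding's inequality, the bound
$$\Big|\sum_{k\in I_j}\mathrm e^{\mathrm ik\vartheta}\omega^i_k\Big|\le k_j^{1/2}\tag{6.4}$$
fails with conditional probability at most $4\exp(-k_j/(4|I_j|))$. For large $k_0$, it therefore holds for all $i,j$ with conditional probability at least $3/4$. We work on the event where (6.3) and (6.4) both hold, which has positive probability.

By (3.1), (6.3), and the stability of $C^{-1}$,
$$\max_{l\le k+1}|\zeta^i_l|\le K\delta\Big(1+\max_{l\le k}|\zeta^i_l|\Big).$$
Hence $\zeta^i_k=O(\delta)$ for small $\delta$. For $k\ge k_0$ it follows that $\|\varphi^i_k\|^2=\chi_k^2+O(\delta)$, and so
$$r^i_k=k(1+O(\delta)),\qquad\sum_{I_j}x^i_k=t_j(1+O(\delta)),\qquad\|\tilde\Theta_{k+1}-\tilde\Theta_k\|=O(1/k).$$

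*Step 3: averaging.* Fix $j$, and write $t=t_j$, $\epsilon=\epsilon_{k_j}$, and
$$\tilde\theta^i_{k_j}=(\xi_i,b_i,\tilde c_{i1},\dots,\tilde c_{ip})^T,\qquad e_i=\xi_i+\epsilon f_ib_i,\qquad\hat C_i(z)=C(z)-\sum_{l=1}^p\tilde c_{il}z^l.$$
Freezing the estimates in (3.1) gives, for $k\in I_j$,
$$\hat C_i(z)\zeta^i_{k+1}=\chi_ke_i+\sum_{l=1}^p\tilde c_{il}\omega^i_{k+1-l}+O(k_j^{-1/3}).$$
For small $\delta$, the coefficients $g_l$ of $1/\hat C_i(z)$ decay geometrically, uniformly in $i$ and $j$. Also $\sum_lg_l\cos l\vartheta=\rho+O(\delta)$.

Solve the recursion on $I_j$, multiply by $\chi_k$, and sum. The initial state contributes $O(1)$. By (6.4), a noise sum with lag $l$ is $O(k_j^{1/2}+l)$. Using (6.1), we obtain
$$\sum_{k\in I_j}\chi_k\hat\omega^i_{k+1}=|I_j|\,e_i\sum_lg_l\cos l\vartheta+O(k_j^{1/2}).$$

Let a prime denote the value at time $k_{j+1}$, and put $\mathsf F=\operatorname{diag}\{f_i\}$. Freezing $r^i_k$, $\epsilon_k$, and the estimates in the update costs $O(t^2)$. Hence
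$$\begin{aligned}
\xi'&=\xi-t(\mathsf Ae+\mathsf B\xi)+O(tk_j^{-1/6}),\\
b'&=b-t(\epsilon\mathsf F\mathsf Ae+\mathsf Bb)+O(tk_j^{-1/6}).
\end{aligned}\tag{6.5}$$
Here $\mathsf A=\alpha I+O(\delta)$, and $\mathsf B=\mu\nu\mathcal L^2+O(\delta)$ is symmetric with $\mathsf B\mathbf 1=0$.

*Step 4: the slow solution.* Put
$$\bar b=\operatorname{av}b_i,\qquad\hat b=b-\bar b\mathbf 1,\qquad\hat\xi=\xi+\frac\alpha{\alpha+\beta}\epsilon\bar bf,\qquad q=\frac{(\|\hat\xi\|^2+\|\hat b\|^2)^{1/2}}{\epsilon\bar b}.$$
We show by induction on $j$ that
$$\bar b\ge\delta k_j^{-1/12},\qquad q\le\sqrt n.\tag{6.6}$$
Both inequalities hold for $j=0$.

Assume (6.6) for block $j$. For large $k_0$ it implies $k_j^{-1/6}\le\delta\epsilon^2\bar b$. Also
$$e=\hat\xi+\frac\beta{\alpha+\beta}\epsilon\bar bf+\epsilon\mathsf F\hat b,\qquad\|e\|+\|\xi\|+\|\hat b\|=O(\epsilon\bar b).$$
Average the second equation of (6.5). Since $\alpha\beta/(\alpha+\beta)=c_*$,
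$$\bar b'=\bar b\big[1-t\epsilon^2\big(c_*+O(\delta+q)\big)\big].\tag{6.7}$$
As $\epsilon'=\epsilon(1+O(t/\log k_j))$, this gives $\epsilon'\bar b'=\epsilon\bar b(1+O(t\delta))$.

In $\alpha e+\mu\nu\mathcal L^2\xi$ the multiples of $\epsilon\bar bf$ cancel, because $\mu\nu\mathcal L^2f=\beta f$. Thus (6.5) yields
$$\begin{aligned}
\hat\xi'&=\big(I-t(\alpha I+\mu\nu\mathcal L^2)\big)\hat\xi+O(t\delta\epsilon\bar b),\\
\hat b'&=(I-t\mu\nu\mathcal L^2)\hat b+O(t\delta\epsilon\bar b).
\end{aligned}$$
Since $\hat b\perp\mathbf 1$,
$$q'\le(1-t\min\{\alpha,\beta\})q+Kt\delta.\tag{6.8}$$
For small $\delta$, (6.8) preserves $q\le\sqrt n$, and (6.7) gives $\bar b'\ge\bar b(1+t)^{-1/12}$. Since $k_{j+1}=(1+t)k_j$, the induction is complete.

Because $\sum t_j=\infty$, (6.8) also gives $\limsup_jq\le K\delta$. We have $\sum_{l<j}t_l\epsilon_{k_l}^2\sim L_{k_j}$, so (6.7) implies
$$\liminf_j\frac{\log\bar b}{L_{k_j}}\ge-(c_*+K\delta).$$
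For large $j$ and $k\in I_j$, (6.6) gives $\|\tilde\Theta_k\|\ge\bar b-O(k_j^{-1/3})\ge\bar b/2$. By (6.2),
$$\liminf_k\frac{\log\|\tilde\Theta_k\|}{\Lambda^0_k}\ge-\varpi(c_*+K\delta).$$
The right side exceeds $-c$ when $\delta$ is small. This proves assertion 3. ∎

## 7. Concluding remarks

We have obtained an almost sure convergence rate for the distributed extended SG algorithm under hypotheses weaker than those of its known convergence theorem. For scalar outputs, regularly growing energies, and vanishing normalized excitation, the worst-case exponent is exactly $c_*$. Its reciprocal is the sum of a term due to the noise filter and a term due to the network.

We have not proved that the constants of Theorem 4.3 are optimal for vector outputs. The best constant is also open under persistent excitation, and when the sensors' shares of the energy do not converge. In those cases, under Assumptions 4.1–4.4, Theorem 4.1 gives a rate with a nonexplicit constant.
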